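# Linear Processes with Fractal Excitation: Information Dimension Through Every Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charusaie, Amini and Rini showed that an autoregressive moving-average (ARMA) filter preserves the Rényi information dimension (RID) $d$ of an i.i.d. excitation. We consider an arbitrary square-summable filter, whose frequency response is nonzero on a set of measure $\beta$, and prove that the information dimension rate (IDR) of the output is $\min\{d,\beta\}$. The excitation may be singular continuous. It is only required to gain entropy at a steady rate across scales, as do all self-similar, Ahlfors regular, discrete and absolutely continuous laws and their finite mixtures. For an arbitrary excitation we obtain bounds that meet when $\beta=1$, which contains the ARMA case. We also show that, for sparse excitation, the block information dimension (BID) and the $\epsilon$-achievable compression rates agree with the IDR if and only if the filter is rational.

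**Index Terms.** Linear processes, Rényi information dimension, singular measures, Fisher information.

&nbsp;

A linear process is obtained by passing i.i.d. excitation noise through a time-invariant filter. When the filter is rational, the IDR of the process equals the RID of the excitation [1]. The proof in [1] uses the finite recursion that links input and output. Long-memory filters satisfy no such recursion. Bandlimited filters, in addition, discard a positive fraction of the input, so that distinct inputs may give the same output.

The difficulty is greatest when the excitation has a Cantor-type law. A linear map can then lose dimension through arithmetic coincidences, even if its rank is large enough to retain everything. In this paper we show that, for a broad class of excitations, no time-invariant filter suffers such a loss.

### Relevant Literature

The RID was introduced in [2] and related to almost lossless analog compression in [3]. The IDR and the BID are defined in [4] and [5], respectively. Finite moving averages are treated in [6], and ARMA processes in [1]. For stationary Gaussian processes, the IDR is the measure of the support of the spectral density [4]. The results of [1] and [4] are the closest to ours.

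For a general input, inequalities of the type proved in [7] and [8] lead to the lower bound $\beta d$. For Bernoulli–Gaussian input, the problem reduces to the rank of a random principal submatrix of a Toeplitz matrix, a model studied in [9]. No such reduction is available for singular continuous laws.

In fractal geometry, the minimum of dimension and rank is the value expected of a generic projection. For sufficiently regular planar measures, M. Wu [10] and Orponen [11] show that the exceptional directions are very few. These results concern a fixed ambient dimension, and they do not decide whether a given projection is exceptional.

### Contributions

Our main result, Theorem 1, gives the IDR for every filter and every excitation with *uniform* information dimension (Definition 1). For other excitations it gives the exact value when $\beta=1$, and in general only bounds when $\beta<1$. Theorem 2 determines which filters satisfy the remaining identities of [1].

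Several ideas in the proof come from earlier work. We pass to extremal ranges of scales and condition on coarse information, as in Furstenberg [12] and Hochman–Shmerkin [13]. We then apply an inverse theorem for entropy, a strategy also used in [10], [11]. Our Lemma 3 is a Fisher information counterpart of Hochman's inverse theorems [14], [15], with constants independent of the dimension. Its proof uses Hermite expansions in the manner of Brown [16]. Measuring dimension by estimation error goes back to [17]. The new mechanism is a leakage of entropy between long time blocks, described in Section III-A.

### Notations

Logarithms are to base 2. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. We write $X^n=(X_1,\dots,X_n)$ and $[x]_m=\lfloor mx\rfloor/m$, applied componentwise. The Lebesgue measure of $E\subseteq\mathbb T=\mathbb R/\mathbb Z$ is $|E|$.

For an $N\times N$ matrix, $\tau(M)=\operatorname{tr}(M)/N$, $\|M\|_1=\tau((M^TM)^{1/2})$ and $\|M\|_2=\tau(M^TM)^{1/2}$. A contraction has operator norm at most 1. Monotonicity of matrices refers to the semidefinite order $\preceq$. The projection onto the coordinates in $A$ is $P_A$. The letter $Z$, with or without indices or primes, denotes standard Gaussian noise, independent of all other variables unless stated otherwise.

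## I. Dimension Loss under Linear Maps

Let $\xi_t$ be i.i.d., each with independent base-4 digits uniform on $\{0,1\}$. Then $d(\xi_0)=1/2$. We compare two low-pass operations, each of which keeps half of the degrees of freedom.

**Block averaging.** The sum $\xi_{2t}+\xi_{2t+1}$ has digits $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Its RID is $3/4$, or $3/8$ per input sample. This is less than both the dimension of the source and the normalized rank of the map.

**Ideal filtering.** The ideal half-band filter has the same normalized rank. By Theorem 1, it retains the full dimension $1/2$. The same is true of every passband of measure $1/2$, whatever its shape or arithmetic structure.

## II. Preliminaries

### A. Compressibility Measures

The RID of a random vector $V$, and the IDR and BID of a stationary process $X$, are

$$
d(V)=\lim_{m}\frac{\mathsf H([V]_m)}{\log m},\qquad
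d_I=\lim_m\lim_n\frac{\mathsf H([X^n]_m)}{n\log m},\qquad
d_B=\lim_n\frac{d(X^n)}n .
$$

Upper and lower limits in $m$ are marked by bars. A stated value of $d_I$ or $d_B$ means that both versions take that value. The IDR equals the rate-distortion dimension [4].

Fix $\epsilon\in(0,1)$. The rate $R^*(\epsilon)$ is the infimum of those $R$ for which, for all large $n$, a linear encoder $\mathbb R^n\to\mathbb R^{\lfloor Rn\rfloor}$ and a Borel decoder recover $X^n$ with probability at least $1-\epsilon$. The rate $R(\epsilon)$ is defined in the same way with a Borel encoder and a Lipschitz decoder. With $R_B(\epsilon)$ the Minkowski-dimension rate of [3], every source satisfies [3, Eq. (75)]

$$
R^*(\epsilon)\le R_B(\epsilon)\le R(\epsilon)\le1. \tag{1}
$$

### B. Types of Measures

All excitations satisfy $\mathsf H(\lfloor\xi_0\rfloor)<\infty$. We write $\alpha$ for the mass of the absolutely continuous part of the law of $\xi_0$. The law is *discrete-continuous* if the remaining part is discrete, and then $d(\xi_0)=\alpha$ [2]. Put

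$$
e_n=\mathsf H([\xi_0]_{2^n}),\qquad \kappa_r(n)=\frac{e_{n+r}-e_n}{r}\in[0,1].
$$

For each $r$, the average of $\kappa_r(n)$ over $0\le n<L$ is $e_L/L+o(1)$.

**Definition 1.** The variable $\xi_0$ has *uniform information dimension* $d$ if

$$
\lim_{r\to\infty}\limsup_{L\to\infty}\frac1L\sum_{n=0}^{L-1}|\kappa_r(n)-d|=0 .
$$

This implies $d(\xi_0)=d$. It is an averaged, and therefore weaker, form of the uniform entropy dimension of [14]. It involves only the numbers $e_n$ and imposes no algebraic structure on the law.

**Proposition 1.** *The following have uniform information dimension:*

- *(a) laws with RID 0 or 1, including all discrete and all absolutely continuous laws;*
- *(b) self-similar laws generated by finitely many contracting similarities, with arbitrary ratios and overlaps;*
- *(c) Ahlfors regular laws, and laws on $[0,1]$ whose digits in some integer base form a stationary process;*
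- *(d) finite mixtures of laws with uniform information dimension.*

*Proof.* In (a), $\kappa_r$ takes values in $[0,1]$ and has Cesàro mean 0 or 1.

In (b), the law is, for each $n$, a mixture of copies of itself scaled by factors comparable to $2^{-n}$. Concavity of conditional entropy gives $e_{n+r}-e_n\ge e_r-O(1)$. Hence $d=\lim e_r/r$ exists, and $\kappa_r(n)\ge d-o(1)$ uniformly in $n$ as $r\to\infty$. The Cesàro mean of $\kappa_r$ is $d$, which proves the claim.

In (c), an Ahlfors regular law has $e_n=dn+O(1)$. For stationary digits, the entropy of a digit given the preceding ones converges. In both cases $\limsup_n|\kappa_r(n)-d|=O(1/r)$.

In (d), $e_n$ differs by $O(1)$ from the weighted average of the entropies of the components. ∎

### C. Stochastic Processes

**Definition 2.** A *linear process* is $X_t=\sum_k h_{t-k}\xi_k$, where $\{\xi_k\}$ is i.i.d., $h\in\ell^2(\mathbb Z)$ is real and nonzero, both halves of the series converge in probability, and $\mathsf H(\lfloor X_0\rfloor)<\infty$. Its frequency response and *bandwidth* are

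$$
H(\theta)=\sum_kh_ke^{-2\pi ik\theta},\qquad \beta=|\{\theta:H(\theta)\ne0\}| .
$$

The filter is *rational* if $a*h=b$ for some nonzero finitely supported sequences $a,b$.

The convergence and entropy conditions hold automatically for centered excitation of finite variance. If $\mathsf H(\lfloor X_0\rfloor)=\infty$, the IDR is infinite [4, Lem. 12]. Every rational filter has $\beta=1$.

## III. Main Results

The results can be summarized as follows.

- Under Definition 1, the IDR depends on the excitation only through its RID, and on the filter only through its bandwidth.
- A filter of full bandwidth preserves the RID of every excitation.
- For sparse excitation, the block measures of compressibility jump to 1 as soon as the filter is not rational.

### A. IDR of a linear process

**Theorem 1.** *Let $X$ be a linear process of bandwidth $\beta$. If $\xi_0$ has uniform information dimension $d$, then*

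$$
d_I=\min\{d,\beta\}. \tag{2}
$$

*For an arbitrary excitation,*

$$
\sup_{r\ge1}\ \liminf_{L\to\infty}\frac1L\sum_{n=0}^{L-1}\min\{\kappa_r(n),\beta\}\ \le\ \underline d_I\ \le\ \overline d_I\ \le\ \min\{\overline d(\xi_0),\beta\}. \tag{3}
$$

*In particular, $d_I=d(\xi_0)$ whenever $\beta=1$ and $d(\xi_0)$ exists.*

*Proof.* See Appendix C. ∎

The last assertion contains the IDR formula of [1, Thm. 5]. Since $\min\{\kappa,\beta\}\ge\beta\kappa$, the lower bound in (3) is always at least $\beta\,\underline d(\xi_0)$.

We outline the argument for the lower bound. Suppose that an ideal filter with passband $E$ loses more dimension than it should, and choose a range of scales on which the deficit is maximal. Split time into long blocks of two kinds, $A$ and $B$, where $B$ has density below $|E|$. The filter is almost injective on sequences supported in $B$, so it retains nearly all their entropy. Because of the deficit, this entropy cannot all remain in $B$, and a fixed amount leaks into $A$.

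Inside $A$, the output is therefore the sum of its own contribution and an independent term that carries entropy. Yet the local dimension there does not grow, because it can be computed block by block. By the inverse lemma, the output must already have full dimension on some sub-band $F$. Removing $F$ increases the deficit by $|F|$, and this cannot be repeated indefinitely.

### B. Block compressibility of a linear process

**Theorem 2.** *Let $X$ be a linear process and $\epsilon\in(0,1)$.*

*(a) If the filter is not rational and $\alpha>0$, then every $X^n$ is absolutely continuous, and $d_B=R^*(\epsilon)=R_B(\epsilon)=R(\epsilon)=1$.*

*(b) If the filter is rational and the excitation is discrete-continuous, then $d_B=R^*(\epsilon)=R_B(\epsilon)=R(\epsilon)=\alpha$.*

*Proof.* See Appendix D. ∎

Part (b) is in [1], where the compression rates are stated for finitely many atoms. Part (a) is its converse: for $0<\alpha<1$, the identities of [1] characterize ARMA filters. For example, the long-memory filter $(1-z^{-1})^{-1/4}$ with centered Bernoulli–Gaussian excitation has $d_I=\alpha$ and $d_B=1$.

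## IV. Conclusion

For an excitation with uniform information dimension, every time-invariant filter retains as much dimension as its bandwidth allows. We do not know whether (2) remains true when $\beta<1$ and the entropy slope $\kappa_r$ oscillates across $\beta$ over ever longer ranges of scales. The proof also gives no rate of convergence in the quantization step.

## Appendix A: Gaussian Observations

In Appendices A and B, $\xi_0$ is bounded and $\boldsymbol\xi\in\mathbb R^N$ has i.i.d. entries with its law. For $\Gamma\succeq0$, let

$$
\mathcal I(\Gamma)=\tfrac1N\,\mathsf I(\boldsymbol\xi;\Gamma^{1/2}\boldsymbol\xi+Z),
$$

and let $\Sigma(\Gamma)$ be the covariance of $\boldsymbol\xi-\mathbb E[\boldsymbol\xi\mid\Gamma^{1/2}\boldsymbol\xi+Z]$. We call $\Gamma$ the *precision*. Observing $M\boldsymbol\xi+Z$ is equivalent to an observation of precision $M^TM$, and the precisions of independent observations add.

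The I-MMSE identity [18, Thm. 2], applied conditionally on an observation of precision $\Gamma$, states that for $\Lambda\succeq0$

$$
\frac{d}{dt}\mathcal I(\Gamma+t\Lambda)=\frac{\tau(\Lambda\Sigma(\Gamma+t\Lambda))}{2\ln2}. \tag{4}
$$

We first record some standard consequences.

**Lemma 1.** *Let $\Gamma,\Lambda\succeq0$, with $\Gamma$ invertible where its inverse appears.*

*(a) $\Sigma(\Gamma)$ is decreasing in $\Gamma$, and $\Sigma(\Gamma)\preceq\Gamma^{-1}$.*

*(b) $\mathcal I(\Gamma+\Lambda)-\mathcal I(\Gamma)$ is nonnegative, decreasing in $\Gamma$, and at most $\frac1{2N}\log\det((\Gamma+\Lambda)\Gamma^{-1})$.*

*(c) $\Lambda-\Lambda\Sigma(\Gamma+\Lambda)\Lambda$ is increasing in $\Lambda$.*

*Proof.* Additional observations reduce the error covariance, and the least-squares estimator has error covariance $\Gamma^{-1}$. This gives (a), and (b) follows by integrating (4).

For (c), let $T$ be an observation of precision $\Gamma$ and let $Y=\Lambda^{1/2}\boldsymbol\xi+Z$. The matrix in question is the covariance of $\Lambda^{1/2}\mathbb E[Z|Y,T]$. If $0\preceq\Lambda'\preceq\Lambda$, then $\Lambda'^{1/2}=K\Lambda^{1/2}$ for a contraction $K$. Set $Z'=KZ+(I-KK^T)^{1/2}Z''$ and $Y'=\Lambda'^{1/2}\boldsymbol\xi+Z'$. Then $Y'$ is a function of $(Y,Z'')$, and $\mathbb E[Z|Z',\boldsymbol\xi,T]=K^TZ'$. Therefore

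$$
\Lambda'^{1/2}\mathbb E[Z'|Y',T]=\mathbb E\big[\Lambda^{1/2}\mathbb E[Z|Y,T]\,\big|\,Y',T\big].
$$

Conditional expectation reduces covariance, which proves (c). ∎

Put $\gamma_s=4^s$. For a contraction $M$ and real $u,s$, define

$$
C_M(u,s)=\gamma_sM\,\Sigma(\gamma_uI+\gamma_sM^TM)\,M^T,\qquad J_M=I-C_M,\qquad \delta_M=\tau(C_M).
$$

Here $J_M(u,s)$ is the covariance of $\mathbb E[Z\mid 2^sM\boldsymbol\xi+Z,\ 2^u\boldsymbol\xi+Z']$, a normalized Fisher information matrix. Both $C_M$ and $J_M$ lie between $0$ and $I$, and $C_M$ decreases in $u$. The number $\delta_M(u,s)$ is the local dimension of $M\boldsymbol\xi$ at scale $2^{-s}$, given the input at scale $2^{-u}$. Indeed, (4) gives

$$
\int_v^s\delta_M(u,x)\,dx=\mathcal I(\gamma_uI+\gamma_sM^TM)-\mathcal I(\gamma_uI+\gamma_vM^TM). \tag{5}
$$

Taking $v=u$ and using Lemma 1(b), we obtain

$$
0\le\mathcal I(\gamma_uI+\gamma_sM^TM)-\mathcal I(\gamma_uI)-\int_u^s\delta_M(u,x)\,dx\le\tfrac12. \tag{6}
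$$

**Lemma 2 (Stability).** *Let $w\ge0$ and $c_w=8\cdot16^{w+1}$. For all $N$, all $s$ and all contractions $M,M'$,*

$$
\int_w^{w+1}\|J_M(s-W,s)-J_{M'}(s-W,s)\|_1\,dW\le c_w\|M-M'\|_2 .
$$

*Proof.* Let $\Gamma=\gamma_sM^TM$, $\Gamma'=\gamma_sM'^TM'$ and $\Gamma''=\Gamma+|\Gamma-\Gamma'|$, where $|\cdot|$ is the matrix absolute value. Then $\Gamma''\succeq\Gamma,\Gamma'$, and

$$
\tau(\Gamma''-\Gamma)+\tau(\Gamma''-\Gamma')\le6\gamma_s\|M-M'\|_2 .
$$

Put $t_0=\gamma_{s-w-1}$. The matrix $\Sigma(tI+\Gamma)-\Sigma(tI+\Gamma'')$ is positive semidefinite. Hence (4) and Lemma 1 give

$$
\int_{t_0}^{4t_0}\|\Sigma(tI+\Gamma)-\Sigma(tI+\Gamma'')\|_1dt
\le2\ln2\,[\mathcal I(t_0I+\Gamma'')-\mathcal I(t_0I+\Gamma)]
\le\frac{\tau(\Gamma''-\Gamma)}{t_0}.
$$

The same holds with $\Gamma'$ in place of $\Gamma$. Substitute $t=\gamma_{s-W}$, so that $|dW|\le dt/t_0$. The change of $\Sigma$ in the definition of $C_M$ then contributes at most $6\cdot16^{w+1}\|M-M'\|_2$. Since $\gamma_s\Sigma\preceq4^{w+1}I$, changing the two outer factors contributes at most $2\cdot4^{w+1}\|M-M'\|_2$. ∎

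**Lemma 3 (Inverse lemma).** *Let $(V,T)$ and $(U,T')$ be independent pairs with $U,V\in\mathbb R^N$, and let $0<\lambda<1$. Define*

$$
J_1=\operatorname{Cov}\mathbb E[Z|V+Z,T],\quad J=\operatorname{Cov}\mathbb E[Z|U+V+Z,T,T'],\quad C=I-\operatorname{Cov}\mathbb E[Z|U+\lambda Z,T'].
$$

*Then $J\preceq J_1$, and every orthogonal projection $P$ satisfies*

$$
|\tau(PJC)|\le\lambda+\frac2\lambda\sqrt{\tau(P(J_1-J))}.
$$

*Proof.* Write $Z=\lambda Z_1+\sqrt{1-\lambda^2}Z_2$ with $Z_1,Z_2$ independent, and put

$$
r_1=\mathbb E[Z|V+Z,T],\quad r=\mathbb E[Z|U+V+Z,T,T'],\quad y=Z_1-\mathbb E[Z_1|U+\lambda Z_1,T'].
$$

Since $r_1=\mathbb E[Z|V+Z,T,U,T']$, the vector $r$ is a conditional expectation of $r_1$. Thus $J_1-J=\operatorname{Cov}(r_1-r)\succeq0$. Let $D^2=\tau(P(J_1-J))$.

Given $(U+\lambda Z_1,T',V,T,Z_2)$, the vector $r$ is known and $y$ has mean zero. Hence $\mathbb E\langle Pr,y\rangle=0$, and Cauchy–Schwarz gives $|\mathbb E\langle Pr_1,y\rangle|\le ND$.

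Given $(Z_1,Z_2)$, the vectors $r_1$ and $y$ are independent, with means $\phi(Z)=\mathbb E[r_1|Z]$ and $\psi(Z_1)=\mathbb E[y|Z_1]$. Both functions are centered and have squared $L^2$ norm at most $N$. Let $\phi_n,\psi_n$ be their Hermite components of degree $n$. As $Z$ and $Z_1$ have correlation $\lambda$,

$$
\mathbb E\langle Pr_1,y\rangle=\sum_{n\ge1}\lambda^n\,\mathbb E\langle P\phi_n(Z),\psi_n(Z)\rangle .
$$

We have $\mathbb E[r_1Z^T]=J_1$ and $\mathbb E[yZ_1^T]=C$, so $\phi_1(z)=J_1z$ and $\psi_1(z)=Cz$. The first term is therefore $\lambda N\tau(PJ_1C)$, and the rest sum to at most $\lambda^2N$ in absolute value. This shows $|\tau(PJ_1C)|\le\lambda+D/\lambda$.

Finally, $|\tau(P(J_1-J)C)|\le\|P(J_1-J)\|_2\le D$, because $0\preceq J_1-J\preceq I$. ∎

## Appendix B: Bandlimited Projections

From now on $N$ tends to infinity through the factorials, so every fixed integer eventually divides $N$. The *symbol* of a circulant matrix is the step function on $\mathbb T$ that equals its eigenvalue at frequency $j/N$ on the arc of length $1/N$ centered there.

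A *band sequence* with band $E$ is a sequence $Q=(Q_N)$ of real circulant orthogonal projections whose symbols converge to $1_E$ in $L^2(\mathbb T)$. We usually omit the index $N$. Divide the coordinates into consecutive blocks of length $k$, and let $\Pi_kM$ be the block-diagonal part of $M$. The map $\Pi_k$ does not increase the operator norm, $\|\cdot\|_1$ or $\|\cdot\|_2$.

**Lemma 4.** *Let $Q$ be a band sequence with band $E$.*

*(a) The numbers $\varepsilon_k=\limsup_N\|Q-\Pi_kQ\|_2$ tend to 0 as $k\to\infty$.*

*(b) Let $\rho<|E|$ with $1/\rho\in\mathbb N$, and let $B$ consist of every $(1/\rho)$-th block. There are $\sigma_k\in(0,1]$, independent of $N$, and orthogonal projections $P'\preceq P_B$ such that $P_BQP_B\succeq\sigma_kP'$ and*

$$
\eta_k=\limsup_N\tau(P_B-P')\to0\quad\text{as }k\to\infty .
$$

*Proof.* For (a), approximate $1_E$ in $L^2$ by a trigonometric polynomial. The corresponding circulant is banded, so its part outside the diagonal blocks has $\|\cdot\|_2$ norm $O(k^{-1/2})$.

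For (b), let $K=k/\rho$ and let $P'$ project onto the range of $P_BQP_B$. The space $\mathbb C^N$ is the orthogonal sum of the spaces

$$
\{(e^{2\pi i\theta n}y_n)_n:\ y\text{ is }K\text{-periodic}\},\qquad\theta\in\tfrac1N\mathbb Z\cap[0,1/K).
$$

Each is invariant under $Q$ and $P_B$. In terms of $y\in\mathbb C^K$, the map $P_B$ keeps the first $k$ coordinates, and $Q$ projects onto a subset $S_\theta$ of the $K$-point Fourier basis. There are finitely many such subsets, which gives $\sigma_k$.

If $|S_\theta|\ge k$, then $Q$ is injective on the range of $P_B$ in that space, since a nonzero polynomial of degree below $k$ cannot have $k$ roots. Thus $\tau(P_B-P')$ is at most the fraction of $\theta$ with $|S_\theta|/K<\rho$. Now $|S_\theta|/K$ is the average of the symbol over $\theta+\frac1K\mathbb Z$. Chebyshev's inequality and Parseval's identity yield

$$
\eta_k\le(|E|-\rho)^{-2}\sum_{n\ne0}|\widehat{1_E}(nK)|^2\to0. \qquad∎
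$$

For $w\in\mathbb N$, define

$$
\bar J^w(s)=\int_w^{w+1}J_Q(s-W,s)\,dW .
$$

This matrix is circulant, because the law of $\boldsymbol\xi$ is invariant under cyclic shifts. Let $j^w(s)$ be its symbol. It is an even function with values in $[0,1]$, it decreases in $w$, and it equals 1 wherever the symbol of $Q$ vanishes.

**Lemma 5 (Locality).** *For every $s$ and every union $A$ of blocks of length $k$, both*

$$
\|\bar J^w(s)-\Pi_k\bar J^w(s)\|_1\qquad\text{and}\qquad\int_w^{w+1}\tau\big(P_A(J_{QP_A}-J_Q)(s-W,s)\big)\,dW
$$

*are at most $2c_w\|Q-\Pi_kQ\|_2$. For fixed $w$, the symbols $j^w(s)$, over all $s$ and $N$, form a relatively compact subset of $L^2(\mathbb T)$.*

*Proof.* Let $M=\Pi_kQ$. The blocks of $\boldsymbol\xi$ are independent, so $J_M$ is block diagonal and $P_AJ_MP_A=P_AJ_{MP_A}P_A$. Both bounds follow from Lemma 2, applied to the pairs $(Q,M)$ and $(QP_A,MP_A)$.

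Let $(z_n)$ be the first row of $\bar J^w(s)$, and let $|n|$ denote cyclic distance from 0. Since $\bar J^w-\Pi_k\bar J^w$ is a contraction,

$$
\sum_{|n|\ge k}z_n^2\le\|\bar J^w-\Pi_k\bar J^w\|_2^2\le2c_w\|Q-\Pi_kQ\|_2 .
$$

So, as $N\to\infty$ and uniformly in $s$, the symbol lies within $\sqrt{2c_w\varepsilon_k}+o(1)$ of a trigonometric polynomial of degree below $k$ with coefficients bounded by 1. Any finite set of values of $N$ contributes a bounded subset of a finite-dimensional space. By Lemma 4(a), the family is totally bounded. ∎

The next proposition is the core of the paper. Let $f(s)=\mathsf I(\xi_0;2^s\xi_0+Z)$.

**Proposition 2.** *Let $Q^0$ be a band sequence with band $E_0$. Let $g:\mathbb R\to[0,|E_0|]$ be measurable, and suppose that for some constant $C_0$*

$$
\int_u^vg\le f(v)-f(u)+C_0\qquad\text{for all }u\le v. \tag{7}
$$

*Then, as the integer $L$ tends to infinity,*

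$$
\liminf_N\mathcal I(\gamma_LQ^0_N)\ge\int_0^Lg-o(L).
$$

*Proof.* For any band sequence $Q$ and $\ell\in\mathbb N$, put

$$
a_\ell(Q)=\limsup_N\ \sup_{u\in\mathbb R}\int_u^{u+\ell}[g(x)-\delta_Q(u,x)]\,dx .
$$

Since $\delta_Q(u,x)$ decreases in $u$, this sequence is subadditive. Hence the *deficit* $\Delta(Q)=\lim_\ell a_\ell(Q)/\ell$ exists.

**Claim.** *Let $Q$ have band $E$ and deficit $\Delta>0$, and let $\rho<|E|$ with $1/\rho\in\mathbb N$. Then there are a set $F\subseteq E$ and a band sequence $Q'$ with band $E\setminus F$ such that*

$$
|F|\ge\rho\Delta,\qquad\Delta(Q')\ge\Delta+|F| .
$$

We (i) select extremal scales, (ii) establish the leakage, (iii) find $F$, and (iv) remove it. This proves the Claim, and Step (v) deduces the proposition.

**• Step (i): Extremal scales.** Choose $N_i\to\infty$ and $u_i\in\mathbb R$ such that, in dimension $N_i$,

$$
\frac1i\int_{u_i}^{u_i+i}[g(x)-\delta_Q(u_i,x)]\,dx\to\Delta .
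$$

Let $\mathbb E_i$ denote averaging over $s$ uniform in $[u_i+\sqrt i,\ u_i+i]$, in dimension $N_i$. A fixed shift of $s$ changes the average of a uniformly bounded function by $o(1)$. Set

$$
x_\ell(s)=\frac1\ell\int_{s-\ell}^s[g(x)-\delta_Q(u_i,x)]\,dx\in[-1,1].
$$

By Lemma 5, the data $\big((j^w(s))_w,(x_\ell(s))_\ell\big)$ lie in a fixed compact metrizable product space. Pass to a subsequence along which their laws converge weakly to a law $\nu$.

Under $\nu$, the functions $j^w$ decrease to an even function $j$ with $1_{E^c}\le j\le1$. Thus $F=\{j=0\}$ is, up to a null set, a symmetric subset of $E$. Moreover,

$$
\omega_w:=\mathbb E_\nu\int_{\mathbb T}(j^w-j)\to0\qquad(w\to\infty).
$$

For $s-\ell\ge u_i$ we have $\delta_Q(u_i,x)\ge\delta_Q(s-\ell,x)$. Hence $x_\ell\le a_\ell(Q)/\ell$ holds $\nu$-almost surely. Also $\mathbb E_\nu x_\ell=\Delta$. It follows that $x_\ell\to\Delta$ in $L^1(\nu)$, and therefore almost surely along a subsequence of $\ell$.

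**• Step (ii): Leakage.** Fix $k$, take $B$ and $P'$ from Lemma 4(b), and let $A$ be the complement of $B$. For $W>0$, Lemma 1(b) gives

$$
\begin{aligned}
\mathcal I(\gamma_uI+\gamma_{u+W}P_BQP_B)&\ge\mathcal I(\gamma_uI+\sigma_k\gamma_{u+W}P')\\
&\ge\mathcal I(\gamma_uI+\gamma_{u+W}P_B)-(W+1)\tau(P_B-P')-\tfrac12\log\tfrac1{\sigma_k}.
\end{aligned}
$$

By independence of the coordinates,

$$
\mathcal I(\gamma_uI+\gamma_{u+W}P_B)-\mathcal I(\gamma_uI)\ge\rho\,[f(u+W)-f(u)].
$$

Combining these with (6) and (7), we obtain, for a constant $D_k$ independent of $u$, $W$ and $N$,

$$
\int_u^{u+W}\delta_{QP_B}(x-W,x)\,dx\ge\int_u^{u+W}\delta_{QP_B}(u,x)\,dx\ge\rho\int_u^{u+W}g-W\tau(P_B-P')-D_k .
$$

Averaging over $u$ yields

$$
\mathbb E_i\,\delta_{QP_B}(s-W,s)\ge\rho\,\mathbb E_i\,g(s)-\eta_k-D_k/W-o(1).
$$

On the other hand, $C_{QP_B}\preceq C_Q$, by the first assertion of Lemma 3 applied to the independent contributions of $B$ and $A$. Since $C_Q$ has constant diagonal, for large $i$

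$$
\tau(P_BC_{QP_B}(s-W,s))\le\rho\,\delta_Q(s-W,s)\le\rho\,\delta_Q(u_i,s).
$$

Subtracting gives

$$
\liminf_i\mathbb E_i\,\tau(P_AC_{QP_B}(s-W,s))\ge\rho\Delta-\eta_k-D_k/W. \tag{8}
$$

**• Step (iii): A sub-band of full dimension.** Fix positive integers $b$, $w$, $k$ and $W\ge w+1$. Apply Lemma 3 with $P=P_A$, $\lambda=2^{-b}$, $V=2^sQP_A\boldsymbol\xi$ and $U=2^sQP_B\boldsymbol\xi$. Let $T$ and $T'$ be the restrictions of $2^{s-W}\boldsymbol\xi+Z'$ to $A$ and $B$. The matrices of that lemma are then

$$
J_1=J_{QP_A}(s-W,s),\qquad J=J_Q(s-W,s),\qquad C=C_{QP_B}(s-W,s+b).
$$

Write $\bar J=\bar J^w(s)$. Monotonicity in the first argument gives

$$
\bar J^W(s)\preceq J\preceq\bar J,\qquad J_1\preceq\int_w^{w+1}J_{QP_A}(s-W',s)\,dW' .
$$

Put $\zeta=\omega_w+2c_w\varepsilon_k$. By Step (i) and Lemma 5,

$$
\limsup_i\mathbb E_i\|\bar J-J\|_1\le\omega_w,\qquad\limsup_i\mathbb E_i\,\tau(P_A(J_1-J))\le\zeta .
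$$

Since $P_A(\Pi_k\bar J)P_B=0$, we have

$$
\tau(\bar JP_ACP_A)=\tau(P_AJC)+\tau(P_A(\bar J-J)C)-\tau(P_A(\bar J-\Pi_k\bar J)P_BC).
$$

Lemmas 3 and 5, together with Jensen's inequality, now give

$$
\limsup_i\mathbb E_i\,\tau(\bar JP_ACP_A)\le2^{-b}+2^{b+1}\sqrt\zeta+\zeta. \tag{9}
$$

For $t>0$, let $\varphi_t(x)=\max\{1-x/t,0\}$. We have $I\preceq\varphi_t(\bar J)+\bar J/t$ and $0\preceq P_ACP_A\preceq I$. Hence

$$
\tau(P_AC)\le\int_{\mathbb T}\varphi_t(j^w(s))+\frac1t\,\tau(\bar JP_ACP_A).
$$

The integral is a bounded continuous function of $j^w(s)\in L^2(\mathbb T)$, and $\varphi_t(j^w)\le\varphi_t(j)$ under $\nu$. Take averages, and use (9) and also (8) with $(s+b,W+b)$ in place of $(s,W)$. This gives

$$
\rho\Delta-\eta_k-\frac{D_k}{W+b}\le\mathbb E_\nu\int_{\mathbb T}\varphi_t(j)+\frac{2^{-b}+2^{b+1}\sqrt\zeta+\zeta}{t}.
$$

Let $W\to\infty$, $k\to\infty$, $w\to\infty$, $b\to\infty$ and $t\to0$, in this order. We obtain $\mathbb E_\nu|F|\ge\rho\Delta$.

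We may therefore fix a point in the support of $\nu$ at which $|F|\ge\rho\Delta$ and all the almost sure properties of Step (i) hold. Choose $s_i\in[u_i+\sqrt i,u_i+i]$ whose data converge to this point.

**• Step (iv): Removing the sub-band.** Let $R_N$ project onto those frequencies of $Q_N$ whose arc is more than half covered by $F$. Then $R$ and $Q'=Q-R$ are band sequences with bands $F$ and $E\setminus F$.

Fix integers $w\ge\ell$, and put $s=s_i$, $v=s-\ell$ and $u=s-w-1$. For large $i$ we have $u_i\le u\le v$. Consider the three precisions

$$
\Gamma_0=\gamma_uI+\gamma_vQ,\qquad\Gamma_1=\gamma_uI+\gamma_vR+\gamma_sQ',\qquad\Gamma_2=\gamma_uI+\gamma_sQ .
$$

First, (5) gives

$$
\mathcal I(\Gamma_2)-\mathcal I(\Gamma_0)=\int_v^s\delta_Q(u,x)\,dx\le\int_v^s\delta_Q(u_i,x)\,dx. \tag{10}
$$

Second, for $x\in[v,s]$ let $\Lambda_x=\gamma_xR+\gamma_sQ'\preceq\gamma_sQ$. Apply Lemma 1(c) to these two matrices and take the trace against $R$:

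$$
\gamma_x\tau(R)-\gamma_x^2\,\tau(R\,\Sigma(\gamma_uI+\Lambda_x))\le\gamma_s\tau(RJ_Q(u,s))\le\gamma_s\tau(R\bar J^w(s)).
$$

Dividing by $\gamma_x$ and integrating by means of (4), we get

$$
\mathcal I(\Gamma_2)-\mathcal I(\Gamma_1)\ge\ell\,\tau(R)-\ell4^\ell\,\tau(R\bar J^w(s)). \tag{11}
$$

Third, $\Gamma_0\preceq2\gamma_vI$ and $\Gamma_1-\Gamma_0=(\gamma_s-\gamma_v)Q'$. By Lemma 1(b) and (6),

$$
\begin{aligned}
\mathcal I(\Gamma_1)-\mathcal I(\Gamma_0)&\ge\mathcal I(2\gamma_vI+(\gamma_s-\gamma_v)Q')-\mathcal I(2\gamma_vI)\\
&\ge\mathcal I(\gamma_vI+\gamma_sQ')-\mathcal I(\gamma_vI)-\tfrac12\\
&\ge\int_v^s\delta_{Q'}(v,x)\,dx-\tfrac12 .
\end{aligned} \tag{12}
$$

Together, (10)–(12) show that

$$
\int_v^s[g(x)-\delta_{Q'}(v,x)]\,dx\ge\ell\,x_\ell(s)+\ell\,\tau(R)-\ell4^\ell\,\tau(R\bar J^w(s))-\tfrac12 .
$$

As $i\to\infty$, we have $\tau(R)\to|F|$ and $\tau(R\bar J^w(s_i))\to\int_Fj^w$. The last integral tends to 0 as $w\to\infty$. Hence $a_\ell(Q')\ge\ell(x_\ell+|F|)-\frac12$. Dividing by $\ell$ and following the subsequence on which $x_\ell\to\Delta$ proves the Claim.

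**• Step (v): Iteration.** Suppose that $\Delta_0=\Delta(Q^0)>0$, and fix $\rho<\Delta_0$ with $1/\rho\in\mathbb N$. Call a band sequence $Q$ with band $E\subseteq E_0$ *deficient* if

$$
\Delta(Q)\ge\Delta_0+|E_0|-|E| .
$$

The sequence $Q^0$ is deficient. Since $g\le|E_0|$, every deficit is at most $|E_0|$, so every deficient sequence has $|E|\ge\Delta_0>\rho$. The Claim then produces another deficient sequence whose band is smaller by at least $\rho\Delta_0$. This cannot continue indefinitely, so $\Delta_0\le0$.

Finally, Lemma 1(b) and (6) give

$$
\mathcal I(\gamma_LQ^0)\ge\mathcal I(I+\gamma_LQ^0)-\mathcal I(I)\ge\int_0^L\delta_{Q^0}(0,x)\,dx .
$$

The lower limit in $N$ of the right-hand side is at least $\int_0^Lg-a_L(Q^0)$, and $a_L(Q^0)\le o(L)$. ∎

## Appendix C: Proof of Theorem 1

We use the following standard comparisons.

**Lemma 6.** *Let $V,V'$ be random vectors in $\mathbb R^n$ whose integer parts have finite entropy.*

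*(a) $\mathsf H(\lfloor V\pm V'\rfloor)\le\mathsf H(\lfloor V\rfloor)+\mathsf H(\lfloor V'\rfloor)+n$.*

*(b) If $\mathbb E|V-V'|^2\le Kn$, then $\mathsf H(\lfloor V\rfloor\mid\lfloor V'\rfloor)=O_K(n)$.*

*(c) $\mathsf H(\lfloor V\rfloor)=\mathsf I(V;V+Z)+O(n)$.*

*Proof.* In (a), each carry has two possible values. In (b), the integer vector $\lfloor V\rfloor-\lfloor V'\rfloor$ has second moment $O_K(n)$, and hence entropy $O_K(n)$. For (c), write

$$
\mathsf I(V;V+Z)=\mathsf H(\lfloor V\rfloor)-\mathsf H(\lfloor V\rfloor\mid V+Z)+\mathsf I(V;V+Z\mid\lfloor V\rfloor).
$$

The second term is $O(n)$ by (b). The third is at most $n/2$ by the Gaussian capacity bound. ∎

*Proof of Theorem 1.* Let $G(L)$ be the entropy rate of $\{[X_t]_{2^L}\}$. Quantizers whose steps differ by a factor of at most 2 have entropy rates within $O(1)$, so it suffices to study $G(L)/L$. We (i) reduce to bounded excitation, (ii) pass to circulant matrices, and prove the (iii) upper and (iv) lower bounds in (3).

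**• Step (i).** Let $\xi''_t$ be the fractional part of $\xi_t$ minus its mean, and let $X''=h*\xi''$. The process $X-X''$ is a stationary function of $\{\lfloor\xi_t\rfloor\}$, and its quantized marginals have finite entropy. Entropy rate does not increase under stationary coding, so each of its quantizations has entropy rate at most $\mathsf H(\lfloor\xi_0\rfloor)$.

By Lemma 6(a), replacing $X$ with $X''$ changes $G(L)$ by $O(1)$. The entropies $e_n$ also change by $O(1)$. We make this replacement, but keep $e_n$ and $\kappa_r$ as defined by the original law. The excitation is now bounded and centered, with variance at most 1, and $f(n)=e_n+O(1)$ by Lemma 6(c).

**• Step (ii).** Let $M_N$ be the real circulant matrix whose symbol $H_N$ is the average of $H$ on each arc. Then $H_N\to H$ in $L^2$, and

$$
\mathbb E|X^N-M_N\xi^N|^2=o(N).
$$

Indeed, this is clear for finitely supported $h$. Both vectors are linear in $h$, with $L^2$ norm at most $\sqrt N\|h\|_{\ell^2}$, so the general case follows by approximation. For fixed $L$ and all large $N$, Lemma 6 now gives

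$$
G(L)=\tfrac1N\mathsf H([M_N\xi^N]_{2^L})+O(1)=\mathcal I(\gamma_LM_N^TM_N)+O(1), \tag{13}
$$

with constants independent of $L$.

**• Step (iii).** The Gaussian bound on mutual information, followed by $N\to\infty$, yields

$$
G(L)\le\tfrac12\int_{\mathbb T}\log(1+4^L|H|^2)+O(1)=\beta L+o(L).
$$

Next, the centered quantization errors of $\xi^N$ are i.i.d. with variance at most $4^{-L}$. So $M_N\xi^N$ differs from a function of $[\xi^N]_{2^L}$ by a vector of second moment at most $N4^{-L}\|h\|_{\ell^2}^2$. By Lemma 6(b) and (13), $G(L)\le e_L+O(1)$. This proves the upper bound in (3).

**• Step (iv).** Take $t>0$ such that $\{|H|=t\}$ is null, and let $E=\{|H|>t\}$. The projections $Q_N$ onto the frequencies where $|H_N|>t$ form a band sequence with band $E$, and $M_N^TM_N\succeq t^2Q_N$.

Fix $r$. Put $g(x)=\min\{\kappa_r(\lfloor x\rfloor),|E|\}$ for $x\ge0$, and $g(x)=0$ for $x<0$. For integers $0\le u\le v$,

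$$
\sum_{n=u}^{v-1}\kappa_r(n)=\frac1r\sum_{i=0}^{r-1}(e_{v+i}-e_{u+i})\le e_v-e_u+r .
$$

Since $f$ is nondecreasing and $f(n)=e_n+O(1)$, condition (7) holds. Proposition 2 and (13) give

$$
G(L)\ge\sum_{n=0}^{L-1}\min\{\kappa_r(n),|E|\}-o(L).
$$

Letting $t\to0$, so that $|E|\to\beta$, proves (3).

Finally, $\min\{\kappa_r(n),\beta\}\ge\min\{d,\beta\}-|\kappa_r(n)-d|$, so (2) follows from (3) and Definition 1. If $\beta=1$, the left side of (3) equals $\underline d(\xi_0)$, which gives the last assertion. ∎

## Appendix D: Proof of Theorem 2

Generate each $\xi_k$ by first deciding whether it is drawn from the absolutely continuous part of the law. If so, call $k$ *active*. These events are independent and have probability $\alpha$. Write $X^n=\sum_kv_k\xi_k$, where $v_k=(h_{1-k},\dots,h_{n-k})^T$.

We use a consequence of Fubini's theorem: a linear map of rank less than $K$ is not injective on any Borel set of positive measure in a $K$-dimensional affine space.

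**• Non-rational filter.** If a nonzero $c\in\mathbb R^n$ were orthogonal to all but finitely many $v_k$, then the convolution of $h$ with the reversal of $c$ would be finitely supported, and the filter would be rational. Hence $\{v_k:|k|>K\}$ spans $\mathbb R^n$ for every $K$. There are therefore infinitely many disjoint sets of $n$ indices whose vectors form a basis. Almost surely, one of these sets consists of active indices.

Given that a specified such set is active, $X^n$ is the sum of an absolutely continuous vector and an independent vector. Summing over the sets shows that $X^n$ falls in any given null set with probability zero. Thus $X^n$ is absolutely continuous, and $d(X^n)=n$ by [2]. A linear encoder of rank below $n$ succeeds with probability zero, so $R^*(\epsilon)=1$. Now (1) completes part (a).

**• Rational filter.** After shifting indices, $a*X=b*\xi$, where $a$ and $b$ are supported in $[0,p]$ and $[0,q]$ and $a_0b_0\ne0$. Hence $X^n$ is a linear function of $X^p$ and $\xi_{p-q+1},\dots,\xi_n$, and

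$$
\mathsf H([X^n]_m)\le p\,\mathsf H([X_0]_m)+(n-p+q)\,\mathsf H([\xi_0]_m)+O_n(1).
$$

Also, $\mathsf H([X^n]_m)/n$ is at least the entropy rate of the quantized process. Together with Theorem 1, these bounds give $d_B=\alpha$.

Fix $t>0$. With probability tending to 1, at most $(\alpha+t)n$ of the indices $p-q+1,\dots,n$ are active. After discarding a further event of arbitrarily small probability, $X^n$ is bounded and the inactive excitations among these indices take values in a finite set. Then $X^n$ lies in a finite union of bounded pieces of affine spaces of dimension at most $(\alpha+t)n+p$.

For large $n$, embed these pieces isometrically in $\mathbb R^{\lfloor(\alpha+2t)n\rfloor}$, at positive distances from each other. The map back to $\mathbb R^n$ is Lipschitz and has a Lipschitz extension to the whole space. Thus $R(\epsilon)\le\alpha$.

For the converse, the vectors $v_{p+1},\dots,v_n$ are linearly independent, because filtering them by $a$ gives a triangular matrix with diagonal $b_0$. Let $K_n$ be the number of active indices in $[p+1,n]$. Condition on the set of active indices and on all excitations other than these $K_n$. Then $X^n$ is absolutely continuous on a $K_n$-dimensional affine space. A linear encoder of rate $R<\alpha$ therefore succeeds with probability at most $\Pr(K_n\le Rn)$, which tends to 0. Hence $R^*(\epsilon)\ge\alpha$, and (1) completes part (b). ∎
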